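# Approximating Recoverable Markov Decision Processes by Deterministic Shortest Paths

Claude

*Autonomous unpublished manuscript*

## Abstract

A common way to act in a large stochastic environment is to choose a sequence of nearby subgoals and reach each with a stored local policy. An agent that commits to a subgoal cannot exploit lucky outcomes, and we determine how much this costs. We study goal-state Markov decision processes that are *$L$-recoverable*: any outcome of an action can be turned into any other outcome of that action in time $L$. For every discount factor, some fixed sequence of subgoals, at most $r$ transitions apart, reaches the goal in a discount-adjusted time within a factor $1+L\sqrt{\ln b/(2r)}$ of optimal. Here $b$ bounds the number of states within $r$ transitions of any state. Without discounting this rate is tight. Moreover, in the undiscounted worst case, committing to one of a region's $k$ exits is asymptotically as good as selecting, on entry, from any library of $2^{k^{o(1)}}$ policies. For recoverable problems with unit-time actions, one local solution per state reduces every goal to a deterministic shortest-path problem, up to a factor $1+\epsilon$. For fixed $L$ and $\epsilon$, the optimal expected time can then be approximated in NC for explicit problems and in PSPACE for succinct ones, although computing it exactly remains P-hard and EXPTIME-hard respectively.

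## 1 Introduction

A deterministic problem can be cut into subproblems at no cost, because every state on a shortest path is a perfect subgoal. A stochastic problem has no single best path. An agent heading for one doorway may slip toward another, and an optimal policy will then change its plan. An agent executing a stored subproblem solution will not.

Bowling and Veloso [1999] asked how much optimality such reuse sacrifices. They bounded the loss for one subproblem whose exits have similar values, and left the use of many subproblems for future work. The general guarantees for many subproblems rely on sets of stored policies that can be exponentially large in the number of exits [Hauskrecht *et al.*, 1998; Parr, 1998]. In practice one often stores a single policy per subgoal and plans over the subgoals as if the world were deterministic.

In this paper we show that this practice is asymptotically lossless whenever the effects of noise can be repaired at bounded cost. The loss per step vanishes as the subproblems grow, at a rate that depends neither on the discount factor nor on the distance to the goal. We give matching lower bounds for undiscounted problems. One of them shows that far larger libraries, selected from on entry to a region, do no better in the worst case. We then use the bounds to transfer algorithms and complexity results from deterministic planning to recoverable problems with unit-time actions. The proofs are in the appendices.

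## 2 Markov Decision Processes

An *environment* has a finite set $S$ of $n\ge2$ states, finitely many actions, a transition function $T$, and a duration $c(s,a)\ge1$ for each action. It has *unit durations* if $c\equiv1$. The *outcomes* of $a$ at $s$ are the states $s'$ with $T(s,a,s')>0$.

The *transition graph* has an arc from each state to every outcome of each of its actions. Let $\ell(s,x)$ be the least number of arcs on a path from $s$ to $x$, and let
$$b(r)=\max_s\,|\{x:\ell(s,x)\le r\}|.$$

Choosing a goal $g$ gives a goal-state Markov decision process (MDP). A trial ends at the first visit to $g$, after a total duration $t_g$, which is infinite if there is no visit. For a discount factor $\gamma<1$, the value of a policy is $V^\pi(s)=E[\gamma^{t_g}]$. With unit durations this is $\gamma$ times the value used by Bowling and Veloso. For $\gamma=1$ the objective is to minimize $E[t_g]$.

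We treat both cases together by measuring values in units of time. For a random time $Y$, put
$$\langle Y\rangle=\log_\gamma E[\gamma^Y]\quad(\gamma<1),\qquad \langle Y\rangle=E[Y]\quad(\gamma=1).$$
This operation is monotone, commutes with adding a constant, and can be computed by successive conditioning. Jensen's inequality gives $\langle Y\rangle\le E[Y]$.

Let $d^\pi(s,g)=\langle t_g\rangle$, and let the *distance* $d(s,g)$ be its minimum over policies. By standard dynamic programming [Bertsekas, 1987], a stationary policy attains the minimum, $d(g,g)=0$, and
$$d(s,g)=\min_a\big(c(s,a)+\langle d(s',g)\rangle\big)\qquad(s\ne g),\tag{1}$$
where $s'\sim T(s,a,\cdot)$. Concatenating policies shows that $d$ satisfies the triangle inequality.

For $\gamma<1$, exceeding the distance by $\delta$ multiplies the value by $\gamma^\delta$. Exceeding it by a factor $1+\epsilon$ gives the value $V^*(s)^{1+\epsilon}$. Durations can also model dead ends. An action that ends the trial in failure with probability $f<1$ is equivalent to a safe action whose duration is longer by $\log_\gamma(1-f)$.

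## 3 Subgoals

We first say what it means to follow subgoals.

**Definition 1** *A* plan *from $s$ to $g$ is a sequence of states $s=x_0,x_1,\dots,x_j=g$. Its* length *is $\sum_i d(x_{i-1},x_i)$. It is* $r$-local *if $\ell(x_{i-1},x_i)\le r$ for all $i$. The* detour *of a state $x$ is $d(s,x)+d(x,g)-d(s,g)\ge0$.*

The agent executes a plan by following an optimal policy for $x_1$ until it arrives, then one for $x_2$, and so on. The resulting $d^\pi(s,g)$ is at most the length of the plan. The subgoals are fixed before any randomness is seen, and the policy for a subgoal does not depend on $g$.

Our assumption concerns only the noise.

**Definition 2** *An environment is* $L$-recoverable *if $d(y,y')\le L$ whenever $y$ and $y'$ are outcomes of the same action at the same state.*

Actions need not be reversible. One-way doors are allowed, and every deterministic environment is $0$-recoverable. For $\gamma<1$, the definition makes the outcomes of each action $\gamma^L$-equivalent, in the sense of Bowling and Veloso, for every goal.

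The triangle inequality gives two facts about recoverable environments.

- **(F1)** Fix a state $x$. Over the outcomes $y$ of one action, the distances $d(y,x)$ are either all infinite or lie in an interval of length $L$.
- **(F2)** If $y$ is an outcome of $a$ at $s$, then $d(s,y)\le c(s,a)+L$. Hence $d(s,x)$ is finite exactly when $\ell(s,x)$ is. With unit durations, $\ell\le d\le(L+1)\ell$.

## 4 Examples

The first example is the usual test bed for reuse. The second shows why subgoals have a cost.

### 4.1 Maze Example

Consider a grid with arbitrary walls in which every legal move to one of the eight neighbors can be reversed. With probability $p<1/2$, the chosen direction is replaced by a random one.

Heading along a shortest path reduces $\ell$ by at least $1-2p$ per step in expectation, so $d\le\ell/(1-2p)$. Two outcomes of one action are at most two moves apart. The maze is therefore $L$-recoverable with $L=2/(1-2p)$, and $b(r)\le(2r+1)^2$. The mazes of Bowling and Veloso have $p=0.1$, giving $L=2.5$.

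### 4.2 Fork Example

Take $\gamma=1$, unit durations, and an even integer $L=2u\ge2$. A *corridor* of $j$ steps is a deterministic one-way path through $j-1$ new states.

A *fork* has $k$ exits $x_1,\dots,x_k$ and two positive integer parameters $m$ and $W$. Write $[z]$ for $z$ clipped to the interval $[-W,W]$, and put $C=uW+1$. The *positions* of the fork are the pairs $(t,z)$ with $0\le t\le m$ and $z\in\{-t,-t+2,\dots,t\}^k$. The entrance is $(0,0)$. There are three kinds of move.

- **Advance**, if $t<m$: one step to $(t+1,z+\xi)$, with $\xi$ uniform in $\{-1,1\}^k$.
- **Shift**: a corridor of $L$ steps to any other position $(t,z')$ with $\|z'-z\|_\infty\le2$.
- **Leave**, if $t=m$: a corridor of $C-u[z_i]$ steps to any exit $x_i$.

The shifts make the fork $L$-recoverable. Reaching a prescribed exit takes expected time exactly $m+C$ (Appendix B). An agent that will accept any exit in a set $J$ can advance $m$ times and then take the shortest corridor into $J$. It saves $u\,E\max_{i\in J}[z_i]$, which has order $L\sqrt{m\ln|J|}$ when $m$ and $W$ are suitably large.

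## 5 Bounding the Suboptimality

We bound the cost of one subgoal, then the cost of many, and then show that neither bound can be improved.

### 5.1 Bound for One Subgoal

Suppose the agent must cross a boundary of $k$ states. When $\gamma<1$, summing over the possible crossing points shows that one of them preserves a fraction $1/k$ of the value. This gives a detour of at most $\ln k/\ln(1/\gamma)$, which diverges as $\gamma\to1$. Recoverability gives a bound with no such dependence.

**Theorem 1** *Let the environment be $L$-recoverable, let $0<\gamma\le1$, and let $d(s,g)<\infty$. If every path from $s$ to $g$ meets a set $B$ of $k$ states, then some $x\in B$ has detour at most*
$$L\sqrt{\tfrac12\,d(s,g)\ln k}.$$

No assumption is made about the values of the boundary states.

The reason is as follows. Along a successful optimal trajectory, no state is approached faster on average than the goal is. The agent can still approach a particular state faster by luck. Luck accumulates only as the square root of time, and there are just $k$ states on which it could be spent.

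### 5.2 Bound for Many Subgoals

Our main result applies the same argument every $r$ steps.

**Theorem 2** *Let the environment be $L$-recoverable, let $0<\gamma\le1$, and let $r\ge1$ be an integer. Whenever $d(s,g)<\infty$, there is an $r$-local plan from $s$ to $g$ of length at most*
$$\left(1+L\sqrt{\frac{\ln b(r)}{2r}}\right)d(s,g).$$

Since $b(r)\le n$, a spacing of $\lceil L^2\epsilon^{-2}\ln n\rceil$ always gives a factor of at most $1+\epsilon$. If $b(r)$ grows subexponentially, the required spacing does not depend on $n$.

**Results from the Examples.** In the maze with $p=0.1$, the factor is at most $1+2.5\sqrt{\ln(2r+1)/r}$, whatever the walls, the size, the goal and the discount factor.

### 5.3 Lower Bounds

One might hope to beat Theorem 1 by storing policies for sets of exits, or for weighted combinations of them. Call any collection of policies for a region a *library*. Its members may be randomized and depend on history. The library is built before the surroundings of the region are known. Once they are known, the agent selects a member at the entrance, follows it to an exit, and then acts optimally.

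**Theorem 3** *Let $\gamma=1$, and fix $0<\beta<1$, $\eta>0$ and an even $L\ge2$. For every sufficiently large even $k$ there is a fork with entrance $s$ and $k$ exits having the following property. For every library of at most $2^{k^\beta}$ policies, the fork can be completed to an $L$-recoverable environment, with a goal $g$ beyond the exits and $d(s,g)<\infty$, in which every member of the library exceeds $d(s,g)$ by at least*
$$(1-\sqrt\beta-\eta)\,L\sqrt{\tfrac12\,d(s,g)\ln k}.$$

The $k$ single-exit policies form one such library. Taking $\beta$ and $\eta$ small shows that the constant in Theorem 1 is optimal, and that no library of size $2^{k^{o(1)}}$ improves on it asymptotically.

The rate in Theorem 2 is also optimal.

**Theorem 4** *Let $\gamma=1$, let $L\ge2$ be even, and let $h,r$ be integers with $h\ge\max(4,\ln r)$ and $r\ge L^2h$. There is an $L$-recoverable environment with unit durations and $\ln n=\Theta(h)$, and a pair $s,g$ at finite distance, such that every $r$-local plan from $s$ to $g$ has length at least*
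$$\left(1+\frac{L}{900}\sqrt{\frac hr}\right)d(s,g).$$

## 6 Reusing Subgoal Solutions

Theorem 2 uses optimal policies for the subgoals, and these may in principle involve the whole environment. We now replace them with solutions of small subproblems. Throughout this section durations are unit and $L\ge1$ is an integer.

### 6.1 One Solution per State

Given $0<\epsilon\le1$, choose a positive integer $r\ge5L^2\epsilon^{-2}\ln b(r)$, and put
$$M=\big\lceil 2(L+1)r+2L^2\ln(6L^3/\epsilon)\big\rceil,\qquad R=(L+1)r+LM.$$

The subproblem of a state $x$ has the region $S_x=\{y:\ell(y,x)\le R\}$ and is solved by $M$ rounds of backups. For every $t$, set $U_t(x)=0$, and set $U_t=\infty$ outside $S_x$. At the other states put
$$U_0(y)=(L+2)\,\ell(y,x),\qquad U_{t+1}(y)=1+\min_a\langle U_t(y')\rangle.$$
Its *solution* is the corresponding $M$-step policy, which stops early on reaching $x$ or leaving $S_x$.

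Let $\Gamma$ be the deterministic graph with an edge from $y$ to $x$ whenever $1\le\ell(y,x)\le r$. The weight of this edge is $U_M(y)$ in the subproblem of $x$. Write $\hat d$ for shortest-path distance in $\Gamma$. None of these objects depends on the goal.

Given a goal $g$, the agent finds the next vertex on a shortest path to $g$ in $\Gamma$ and runs that vertex's solution. It repeats this from wherever it stops.

**Theorem 5** *In an $L$-recoverable environment with unit durations and any $0<\gamma\le1$, this policy $\pi$ satisfies*
$$d^\pi(s,g)\le\hat d(s,g)\le(1+\epsilon)\,d(s,g)$$
*for all $s,g$ with $d(s,g)<\infty$.*

**Results from the Examples.** In a maze with fixed $p$, all of $r$, $M$ and $R$ are $O(\epsilon^{-2}\log(2/\epsilon))$. Building $\Gamma$ takes $O(nr^3)$ backups of single states. Each new goal then costs one shortest-path computation and no further stochastic planning.

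### 6.2 Complexity

An *explicit* environment lists its rational transition probabilities. In a *succinct* environment, states and actions are $N$-bit strings, and a circuit computes $T(s,a,s')$ as a multiple of $2^{-N}$. A *$(1+\epsilon)$-approximation* is a value between $d(s,g)$ and $(1+\epsilon)d(s,g)$.

**Theorem 6** *Let $\gamma=1$, with unit durations and input size $I$.*

1. *For explicit $L$-recoverable environments, a $(1+\epsilon)$-approximation is computed by uniform circuits of size $\mathrm{poly}(I,L,1/\epsilon)$ and depth $\mathrm{poly}(\log I,L,1/\epsilon)$.*
2. *For succinct $L$-recoverable environments, it is computed in space $\mathrm{poly}(I,L,1/\epsilon)$.*
3. *Computing $d(s,g)$ exactly is P-hard for explicit and EXPTIME-hard for succinct environments, even when $L=1$. Without recoverability, the same hardness holds for deciding whether $d(s,g)$ is finite.*

Deterministic propositional planning is already PSPACE-complete [Bylander, 1994]. So, for approximation with polynomially bounded $L$ and $1/\epsilon$, recoverable noise leaves succinct planning in the class of classical planning. Part 3 shows that both the approximation and the assumption are needed, unless PSPACE equals EXPTIME.

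### 6.3 Landmarks

In planar mazes, the distances between far-apart states can also be stored compactly.

**Theorem 7** *Let durations be unit, $0<\gamma\le1$ and $0<\epsilon\le1$. Suppose that the transition graph, with directions ignored, is connected and planar, and that $d(y,y')\le L$ for all adjacent $y,y'$. Then each state can be assigned $O(L\epsilon^{-1}\log n\log(Ln))$ landmarks so that any two distinct states $s,g$ share a landmark with detour at most*
$$\epsilon\,d(s,g)+L\sqrt{8\,d(s,g)\ln n}.$$

Each state stores its distances to and from its landmarks. These determine every distance above $8L^2\epsilon^{-2}\ln n$ to within a factor $1+2\epsilon$.

## 7 Related Work

Bowling and Veloso [1999] bound the loss from one subproblem by the spread of its boundary values. Their bound can be checked after the fact and does not need recoverability. Ours is known in advance and applies to any number of subproblems.

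Hauskrecht *et al.* [1998] and Parr [1998] obtain arbitrary accuracy in general discounted MDPs by covering the possible exit values with stored policies. Hauskrecht *et al.* also discuss the heuristic of one macro per exit. They observe that it can be far from optimal when the agent slips toward another exit. Theorems 1 and 3 measure this effect. One difference is that their macros end at the first exit reached, whereas a subgoal policy may pass through another exit and return.

Planning over landmarks goes back at least to Kaelbling [1993]. Later forms include those of Guestrin and Ormoneit [2001], Mann *et al.* [2015], Eysenbach *et al.* [2019] and Jurgenson *et al.* [2020]. Steccanella *et al.* [2026] note that when options reach their landmarks with probability one, the best chain of landmarks is a shortest path. Our question is how that chain compares with the unrestricted optimum.

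The closest work in spirit is that of Lane and Kaelbling [2002]. They give conditions under which navigation between prescribed delivery sites is nearly deterministic, so that the order of visits can be chosen by a deterministic solver. Here the subgoals are not part of the task, and we must show that good ones exist. FF-Replan [Yoon *et al.*, 2007] determinizes single actions, whereas Theorem 5 determinizes blocks of about $r$ actions. We know of no earlier approximation scheme of this kind with a matching lower bound.

The tools are classical. The change of measure in Appendix A is Doob's transform, and the estimate that follows resembles the Varopoulos–Carne bound for reversible chains [Carne, 1985]. Combining concentration with a count of intermediate points is familiar from first-passage percolation [Alexander, 1997] and stochastic homogenization [Armstrong and Cardaliaguet, 2015]. The separators in Theorem 7 are those of Thorup [2004]. The hardness of general MDPs is due to Papadimitriou and Tsitsiklis [1987] and Littman [1997], and part 3 of Theorem 6 is a small variation on such reductions.

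## 8 Conclusion

We determined the worst-case cost of committing to subgoals when noise is recoverable. It grows as the square root of the length of a subproblem, so it becomes negligible per step. With unit durations, a goal-independent collection of local solutions then reduces stochastic planning to deterministic search.

Some limits should be kept in mind. With discounting, the guarantee is $V^\pi\ge(V^*)^{1+\epsilon}$, which is not a constant fraction of the value when the goal is very distant. The lower bounds are proved only without discounting, and Theorem 3 does not cover agents that switch between stored policies inside a region. The spacing required for small $\epsilon$ is larger than the small mazes usually used in experiments. It remains open whether switching, or the geometry of grid mazes, allows a better worst-case rate.

## A Proof of Theorems 1 and 2

We use Hoeffding's lemma [Hoeffding, 1963]: if $Y$ lies in an interval of length $L$, then $E\,e^{\theta(Y-EY)}\le e^{\theta^2L^2/8}$ for all real $\theta$.

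Fix a goal $g$ and an optimal stationary policy for it. Consider a state $y\ne g$ with $d(y,g)<\infty$, and let $a$ be its action and $c$ the duration. By (F1), every outcome has finite distance to $g$. Define
$$Q(y,y')=T(y,a,y')\,\gamma^{\,c+d(y',g)-d(y,g)}.$$
By (1), this is a probability distribution over the outcomes. Making $g$ absorbing gives a Markov chain, which we call the *chain for $g$*. Its expected progress at $y$ is
$$\mu(y)=d(y,g)-E_Q\,d(y',g).$$

For any function $f\ge0$ that is finite on the outcomes,
$$c+\langle f(y')\rangle\le\mu(y)+E_Qf(y'),\tag{2}$$
where the left side is taken under $T$. For $\gamma=1$ this is an equality. For $\gamma<1$ it follows from Jensen's inequality:
$$E_T\,\gamma^{c+f(y')}=\gamma^{d(y,g)}\,E_Q\,\gamma^{f(y')-d(y',g)}\ge\gamma^{\mu(y)+E_Qf(y')}.$$

Taking $f=0$ gives $\mu(y)\ge c\ge1$. Now take $f=d(\cdot,x)$, for any state $x$ at finite distance from the outcomes. By (1), or trivially if $y=x$, the left side of (2) is at least $d(y,x)$. Hence
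$$d(y,x)-E_Q\,d(y',x)\le\mu(y).\tag{3}$$

**Lemma 1** *Let $X_t$ be the chain for $g$, started at $s$ with $d(s,g)<\infty$. Let $\tau$ be a stopping time no later than its arrival at $g$, and suppose that $X_\tau$ takes at most $k$ values. Then*
$$E\tau\le d(s,g)-E\,d(X_\tau,g),\qquad E[\mathrm{detour}(X_\tau)]\le L\sqrt{\tfrac12\,E\tau\,\ln k}.$$

**Proof.** Put $A_t=\sum_{i<t}\mu(X_i)$, so that $A_t\ge t$. Up to time $\tau$, the process $d(X_t,g)+A_t$ is a martingale whose first term is bounded and nonnegative. Stopping it at $\min(t,\tau)$ and letting $t\to\infty$ shows that $\tau$ is almost surely finite and
$$E\tau\le EA_\tau=d(s,g)-E\,d(X_\tau,g).\tag{4}$$

Let $x$ be a possible value of $X_\tau$. Then $d(s,x)<\infty$ by (F2). For $\theta>0$ define
$$Z^x_t=\exp\Big(\theta\big(d(s,x)-d(X_t,x)-A_t\big)-\theta^2L^2t/8\Big).$$
This is a nonnegative supermartingale up to time $\tau$. Indeed, if all outcomes of the current action have infinite distance to $x$, it drops to zero, and by (F2) it stays there. Otherwise (F1), (3) and Hoeffding's lemma apply.

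It follows that $EZ^x_\tau\le1$. Sum over the possible $x$, and on each trajectory keep only the term $x=X_\tau$. This gives
$$E\exp\Big(\theta\big(d(s,X_\tau)-A_\tau\big)-\theta^2L^2\tau/8\Big)\le k.$$
By Jensen's inequality,
$$E\big[d(s,X_\tau)-A_\tau\big]\le\frac{\ln k}{\theta}+\frac{\theta L^2E\tau}{8}.$$
By (4), the left side is the expected detour. Taking the infimum over $\theta$ finishes the proof. $\diamond$

**Proof of Theorem 1.** Let $\tau$ be the first time the chain is in $B$. Lemma 1 gives $E\tau\le d(s,g)$, and some possible value of $X_\tau$ has at most the expected detour. $\diamond$

**Proof of Theorem 2.** Put $\epsilon=L\sqrt{\ln b(r)/(2r)}$, and suppose the plan has been built as far as a state $y$. If $\ell(y,g)\le r$, finish it with $g$.

Otherwise apply Lemma 1 from $y$ with $\tau=r$. Write $P(x)=d(y,g)-d(x,g)$, and measure detours from $y$. Then $EP(X_r)\ge r$ and
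$$E[\mathrm{detour}(X_r)]\le\epsilon r\le\epsilon\,EP(X_r).$$

The quantity $\epsilon P(x)-\mathrm{detour}(x)$ thus has nonnegative mean. It is at most zero wherever $P(x)\le0$, and $P(X_r)>0$ with positive probability. So some possible value $x$ of $X_r$ has $P(x)>0$ and $\mathrm{detour}(x)\le\epsilon P(x)$. This state satisfies $\ell(y,x)\le r$ and
$$d(y,x)\le(1+\epsilon)\big(d(y,g)-d(x,g)\big).$$

Append $x$ to the plan. The distance to $g$ strictly decreases, so the construction ends, and the inequalities telescope. $\diamond$

## B Proof of Theorems 3 and 4

**The time to a prescribed exit.** For the exit $x_i$, define
$$\phi(t,z)=m-t+C-u\,E[z_i+\zeta_{m-t}],$$
where $\zeta_j$ is a sum of $j$ independent random signs and the brackets denote clipping.

An advance lowers $\phi$ by one in expectation. A shift takes $L$ steps and changes $\phi$ by at most $2u=L$. Leaving for $x_i$ takes exactly $\phi$ steps, and leaving for another exit makes $x_i$ unreachable. So every policy needs expected time at least $\phi(0,0)$, which equals $m+C$ by symmetry. Advancing $m$ times and then leaving attains this.

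**Proof of Theorem 3.** Use a fork with $W=\lceil m^{2/3}\rceil$, where $m$ will be large compared with $k$ and $L$. Group the exits in pairs, and form $J$ by choosing one exit from each pair independently and uniformly. Exits in $J$ lead to $g$ in one step. The other exits are absorbing.

The *support* of a policy is the set of exits it reaches with positive probability. A support of size $\sigma$ lies inside $J$ with probability at most $2^{-\sigma}$. By a union bound over the library, we can fix $J$ so that no support of size greater than $k^\beta$ lies inside it. A member with finite expected time to $g$ then has a support of size $\sigma\le k^\beta$.

Run such a member, and let $\tau$ be its exit time. Let $\nu_t\le m$ count its advances up to time $t$. These are the only steps with random outcomes. By (1), (F1) and Hoeffding's lemma,
$$\exp\Big(\theta\big(d(s,x)-d(X_t,x)-t\big)-\theta^2L^2\nu_t/8\Big)$$
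is a nonnegative supermartingale for each exit $x$. Sum over the support and apply Jensen's inequality as in Lemma 1. Since $d(s,x)=m+C$, this gives
$$E\tau\ge m+C-L\sqrt{\tfrac12\,m\ln\sigma}\ge m+C-\sqrt\beta\,L\sqrt{\tfrac12\,m\ln k}.$$

On the other hand,
$$d(s,g)\le m+C+1-u\,E\max_{i\in J}[z_i],$$
where the $z_i$ are independent sums of $m$ signs. As $m\to\infty$, the quantity $m^{-1/2}E\max_{i\in J}[z_i]$ tends to the expected maximum of $k/2$ independent standard normal variables. This follows from the central limit theorem and the boundedness of second moments. As $k\to\infty$, that expected maximum is $(1-o(1))\sqrt{2\ln k}$.

The member takes expected time $E\tau+1$ to reach $g$. We have $u\sqrt{2m\ln k}=L\sqrt{\frac12m\ln k}$, and $d(s,g)\le(1+o(1))m$ as $m\to\infty$. Choosing first $k$ and then $m$ large proves the theorem. $\diamond$

**Proof of Theorem 4.** Use forks with $k=2$, $m=\lceil2r/h\rceil$ and $W=\lceil\sqrt m\rceil$. Then $L^2\le m\le3r/h$, and so $D=m+C\le3m$.

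Arrange copies of the fork in a complete binary tree with levels $0,\dots,h-1$. The exits of each fork are the entrances of its children. Let $s$ be the entrance of the root, and identify all exits of the last level with $g$. Each fork has $O(m^4)$ states, so $\ln n=\Theta(h)$.

Let $D'$ be the least expected time to cross a fork by either exit. For independent sums $z_1,z_2$ of $m$ signs,
$$D-D'\ge u\,E\max\big([z_1],[z_2]\big)=\frac u2\,E\big|[z_1]-[z_2]\big|\ge\frac u2\,E\big|[z_1]\big|.$$
Since $Ez_1^2=m$ and $Ez_1^4\le3m^2$, the Paley–Zygmund inequality gives $|z_1|\ge\sqrt m/2$ with probability at least $3/16$. Therefore $D-D'\ge3L\sqrt m/128$.

An entrance $v$ at level $j$ has $d(s,v)=jD$ and $d(v,g)=(h-j)D'$. Its detour is $j(D-D')$.

Take any $r$-local plan of finite length, and let $x$ be its last state other than $g$. Let $v$ be the entrance of the fork containing $x$, where an entrance counts as part of its own fork, and let $j$ be its level. A path from $x$ to $g$ crosses $h-j-1$ complete forks, each in more than $m$ steps. Since $\ell(x,g)\le r$, we get $j\ge h/2-1\ge h/4$.

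Every path from $s$ to $x$ passes through $v$. So the length of the plan is at least
$$d(s,x)+d(x,g)=d(s,v)+d(v,x)+d(x,g)\ge d(s,v)+d(v,g).$$
As $d(s,g)=hD'\le3hm$, its relative excess is at least
$$\frac{j(D-D')}{3hm}\ge\frac{L}{512\sqrt m}\ge\frac{L}{900}\sqrt{\frac hr}.\qquad\diamond$$

## C Proof of Theorem 5

**Proof.** We first bound the edge weights. Let $1\le\ell(y,x)\le r$, so that $d(y,x)\le(L+1)r$. Run the chain for $x$ from $y$.

By (1) and (F1), one step raises $d(\cdot,x)$ by at most $L$. Since $\ell\le d$, the chain stays in $S_x$ for $M$ steps.

Put $e_t=U_t-d(\cdot,x)$. Apply (2) with $f=U_t$, working backward from step $M$. At each state the chain can visit, the relevant value of $U$ is finite and $e_{t+1}\le E_Q\,e_t$. Since $U_0\le(L+2)\,d(\cdot,x)$ on $S_x$,
$$e_M(y)\le E\,e_0(X_M)\le(L+1)\,E\,d(X_M,x).$$

Let $\psi(v)=\exp(d(v,x)/L^2)$ for $v\ne x$, and let $\psi(x)=0$. Hoeffding's lemma with $\theta=1/L^2$, together with $\mu\ge1$, gives $E_Q\psi\le e^{-1/(2L^2)}\psi$. Also $d(\cdot,x)\le L^2\psi$. Hence
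$$e_M(y)\le(L+1)L^2\exp\!\left(\frac{d(y,x)-M/2}{L^2}\right)\le\frac\epsilon3.$$

Because $d(y,x)\ge1$, the weight of the edge is at most $(1+\epsilon/3)\,d(y,x)$. By the choice of $r$, Theorem 2 now gives
$$\hat d(s,g)\le(1+\epsilon/3)^2\,d(s,g)\le(1+\epsilon)\,d(s,g).$$
Edges with $\ell(y,x)=1$ have weight at most $L+2$, so we also have $\hat d\le(L+2)\ell$.

It remains to analyze the policy. Suppose that at $y\ne g$ it selects the vertex $x$, and that the solution stops at $Y$ after $t\ge1$ steps. By construction, $\langle t+U_0(Y)\rangle=U_M(y)$. The last bound above gives $\hat d(Y,g)\le U_0(Y)+\hat d(x,g)$. Therefore
$$\langle t+\hat d(Y,g)\rangle\le U_M(y)+\hat d(x,g)=\hat d(y,g).$$

Iterate this inequality, stopping at $g$, and counting the time as infinite if the agent stops at a state from which $g$ is unreachable. The total duration of the first $j$ solutions has $\langle\cdot\rangle$ at most $\hat d(s,g)$, for every $j$. Each solution takes at least one step, so letting $j\to\infty$ gives $d^\pi(s,g)\le\hat d(s,g)$. $\diamond$

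## D Proof of Theorem 6

**Proof.** By Theorem 5 and (F2), $\hat d$ is a $(1+\epsilon)$-approximation. Take $r=\lceil5L^2\epsilon^{-2}\ln n\rceil$. Then $M$ and $R$ are polynomial in $L$, $1/\epsilon$ and $\log n$.

*Part 1.* Compute $\ell$ by repeated min-plus squaring. Perform the $M$ rounds of backups for all subproblems in parallel. If $q$ is the product of the input denominators, all finite values are multiples of $q^{-M}$ and have polynomially many bits. Each round therefore has polylogarithmic depth. A further $\lceil\log_2n\rceil$ min-plus squarings give $\hat d$.

*Part 2.* Depth-first recursion computes $\ell(y,x)$, when it is at most $R$, and $U_M(y)$. The recursion has polynomial depth, enumerates actions and outcomes one at a time, and stores multiples of $2^{-NM}$. So an edge weight can be computed in polynomial space.

Now use the recursion of Savitch [1970]. The least weight of a path with at most $2^j$ edges is the minimum, over midpoints, of the sum of two such quantities for $2^{j-1}$. Depth $N$ suffices, and all numbers have polynomially many bits.

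*Part 3.* Consider an AND/OR graph with layers $0,\dots,q$. Each inner node $v$ has two children $v_0,v_1$ in the next layer, and the leaves, in layer $q$, are marked true or false. Evaluating the root is P-hard for explicit graphs and EXPTIME-hard for succinct ones. To see this, take the clocked configurations of an alternating machine using logarithmic or polynomial space [Chandra *et al.*, 1981].

Add two states $(v,0)$ and $(v,1)$ for each inner node. At an OR node the agent chooses between them, and at an AND node a fair coin chooses. From $(v,i)$ the agent may move to $v_i$, or *flip* to $(v,1-i)$. A true leaf leads to $g$ in one step, and a false leaf in two. The flips make the environment $1$-recoverable.

Every trajectory from the root $s$ to $g$ takes at least $2q+1$ steps. Equality holds exactly when it makes no flip and reaches a true leaf. Thus $d(s,g)=2q+1$ if and only if the root is true.

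For the last claim, delete the flips and make the false leaves absorbing. Then $d(s,g)$ is finite if and only if the root is true. $\diamond$

## E Proof of Theorem 7

We use the following lemma from Thorup [2004], based on work of Lipton and Tarjan. Take a planar graph with a rooted spanning tree and nonnegative vertex weights. There are three tree paths from the root whose removal leaves components of at most half the total weight.

**Proof.** Ignore directions and fix a breadth-first tree. For each power of two $\Delta\le4Ln$ and each integer $i\ge0$, consider the *window* of states whose depth lies in $[i\Delta,(i+2)\Delta)$. Delete the deeper states, and contract the shallower ones, if any, into a root. The resulting graph is planar, and each tree path from its root has at most $2\Delta$ states in the window.

Split the window recursively. For each current component, apply the lemma to the graph just constructed, with unit weights on that component and zero weights elsewhere. Assign the parts of the three paths that lie in the window to every state of the component. Then remove their states from the component and continue with the remaining components.

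For each $\Delta$, a state lies in at most two windows and receives $O(\log n)$ paths. A walk of at most $\Delta$ steps lies within one window. The last component containing the whole walk is split by a path that meets it. So the walk meets a path assigned to both of its endpoints.

On each path, mark the first state and every $\lceil\epsilon\Delta/(8L)\rceil$-th state after it. The landmarks of a state are the marked states on its paths. There are $O(L/\epsilon)$ on each path, which gives the stated total.

Now fix $s\ne g$ and write $d=d(s,g)$, so that $1\le d\le Ln$. Choose $\Delta\in[2d,4d)$. Let $B$ be the union of the paths assigned to both $s$ and $g$ for this $\Delta$.

The environment is $2L$-recoverable. By Lemma 1 and Markov's inequality, the chain for $g$ arrives within $\Delta$ steps with probability at least $1/2$, and in that case it meets $B$. Apply Lemma 1 again, stopping at the first visit to $B\cup\{g\}$. The expected detour is at most $2L\sqrt{\frac12d\ln n}$. Detours are nonnegative, so some $x\in B$ has detour at most twice this, which is $L\sqrt{8d\ln n}$.

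There is a common landmark within $\epsilon\Delta/(8L)$ edges of $x$. Replacing $x$ by it increases the detour by at most $\epsilon\Delta/4\le\epsilon d$. $\diamond$

## References

[Alexander, 1997] K. S. Alexander. Approximation of subadditive functions and convergence rates in limiting-shape results. *Annals of Probability*, 25(1):30–55, 1997.

[Armstrong and Cardaliaguet, 2015] S. N. Armstrong and P. Cardaliaguet. Quantitative stochastic homogenization of viscous Hamilton–Jacobi equations. *Communications in Partial Differential Equations*, 40(3):540–600, 2015.

[Bertsekas, 1987] D. P. Bertsekas. *Dynamic Programming: Deterministic and Stochastic Models*. Prentice-Hall, 1987.

[Bowling and Veloso, 1999] M. Bowling and M. Veloso. Bounding the suboptimality of reusing subproblems. In *Proceedings of IJCAI*, pages 1340–1345, 1999.

[Bylander, 1994] T. Bylander. The computational complexity of propositional STRIPS planning. *Artificial Intelligence*, 69:165–204, 1994.

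[Carne, 1985] T. K. Carne. A transmutation formula for Markov chains. *Bulletin des Sciences Mathématiques*, 109:399–405, 1985.

[Chandra *et al.*, 1981] A. K. Chandra, D. C. Kozen, and L. J. Stockmeyer. Alternation. *Journal of the ACM*, 28(1):114–133, 1981.

[Eysenbach *et al.*, 2019] B. Eysenbach, R. Salakhutdinov, and S. Levine. Search on the replay buffer: Bridging planning and reinforcement learning. In *Advances in Neural Information Processing Systems*, 2019.

[Guestrin and Ormoneit, 2001] C. Guestrin and D. Ormoneit. Robust combination of local controllers. In *Proceedings of UAI*, 2001.

[Hauskrecht *et al.*, 1998] M. Hauskrecht, N. Meuleau, L. P. Kaelbling, T. Dean, and C. Boutilier. Hierarchical solution of Markov decision processes using macro-actions. In *Proceedings of UAI*, 1998.

[Hoeffding, 1963] W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30, 1963.

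[Jurgenson *et al.*, 2020] T. Jurgenson, O. Avner, E. Groshev, and A. Tamar. Sub-goal trees: A framework for goal-based reinforcement learning. In *Proceedings of ICML*, 2020.

[Kaelbling, 1993] L. P. Kaelbling. Hierarchical learning in stochastic domains: Preliminary results. In *Proceedings of ICML*, 1993.

[Lane and Kaelbling, 2002] T. Lane and L. P. Kaelbling. Nearly deterministic abstractions of Markov decision processes. In *Proceedings of AAAI*, 2002.

[Littman, 1997] M. L. Littman. Probabilistic propositional planning: Representations and complexity. In *Proceedings of AAAI*, 1997.

[Mann *et al.*, 2015] T. A. Mann, S. Mannor, and D. Precup. Approximate value iteration with temporally extended actions. *Journal of Artificial Intelligence Research*, 53:375–438, 2015.

[Papadimitriou and Tsitsiklis, 1987] C. H. Papadimitriou and J. N. Tsitsiklis. The complexity of Markov decision processes. *Mathematics of Operations Research*, 12(3):441–450, 1987.

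[Parr, 1998] R. Parr. Flexible decomposition algorithms for weakly coupled Markov decision problems. In *Proceedings of UAI*, 1998.

[Savitch, 1970] W. J. Savitch. Relationships between nondeterministic and deterministic tape complexities. *Journal of Computer and System Sciences*, 4(2):177–192, 1970.

[Steccanella *et al.*, 2026] L. Steccanella, J. B. Evans, A. Esterhuysen, and A. Jonsson. Hierarchical distance decomposition for minimum-action-distance estimation. arXiv:2611.36430, 2026.

[Thorup, 2004] M. Thorup. Compact oracles for reachability and approximate distances in planar digraphs. *Journal of the ACM*, 51(6):993–1024, 2004.

[Yoon *et al.*, 2007] S. Yoon, A. Fern, and R. Givan. FF-Replan: A baseline for probabilistic planning. In *Proceedings of ICAPS*, 2007.
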